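# The Price of Anarchy of Competition-Based Resilience

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchoring to priors through the Friedkin-Johnsen dynamics protects average consensus from malicious agents, provided that a designer tunes the strength of the anchoring, called competition. This paper asks how much protection survives when each of the $R$ regular agents picks its own competition to minimize its own mean-square error. We consider uncorrelated priors, fixed strongly connected communication weights, and a fixed set of malicious agents that broadcast constants. We prove that:

i) the total error of every pure Nash equilibrium is at most $27\sqrt R\,(1+e_{\rm opt})$, where $e_{\rm opt}$ is the least total error over all choices of competition;

ii) with doubly stochastic weights, it is also at most $66R^{1/3}(1+e_{\rm com})^{2/3}$, where $e_{\rm com}$ is the error of the best common competition;

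iii) both exponents of $R$ are optimal, already with symmetric weights and one malicious agent;

iv) the loss disappears if the designer's choice is enforced merely as a minimum.

## I. Introduction

What is common to the greatest number, Aristotle observed, receives the least care. Resilience in a networked system is such a common good. A sensor or a robot that refuses to follow its neighbors blindly protects itself, but it also protects every agent that listens to it. When devices belong to different owners, nobody is rewarded for the second service.

The classical defense of consensus discards extreme incoming values, and its guarantees require a robust communication graph [3]. Ballotta, Como, Shamma, and Schenato [1], [2] proposed instead that agents anchor to their priors through the Friedkin-Johnsen (FJ) dynamics [4]. They interpret anchoring as selfishness, or competition, and show that the error is minimized strictly between no competition and full competition. However, this selfishness is prescribed by a designer, who chooses one value for the whole network. We ask how much resilience is lost if the agents choose it in their own interest.

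The closest earlier work is by Banerjee and Compte [5], who let agents choose their FJ weights in the presence of transmission noise. They show that, at equilibrium, a marginal increase of anchoring improves welfare. Such a local statement does not bound the loss, because the optimum may be far from every equilibrium. To our knowledge, the worst-case loss over networks, or *price of anarchy* [9], has not been determined for such a game.

We determine its order in the attack model of [1], with uncorrelated priors and a fixed set of malicious agents broadcasting constants. Adding one unit to total errors before taking ratios, we find that **self-interest can inflate the error of $R$ regular agents by a factor of order $\sqrt R$, and never by more**. Against the best common competition on doubly stochastic networks, the worst factor is of order $R^{1/3}$. The upper bounds do not depend on the number, position, or intensity of the attacks. Both follow from one inequality that compares an equilibrium, agent by agent, with an arbitrary choice of competition.

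We define the game in Section II. In Section III we prove the comparison inequality and the bounds, and we show that a minimum on competition removes the loss. Section IV finds the order of the equilibrium error on well-connected networks with few attackers. We discuss related results in Section V and open questions in Section VI.

## II. Setup

The agents $\mathcal V=\{1,\dots,N\}$ are split into a set $\mathcal R$ of $R\ge2$ regular agents and a set $\mathcal M$ of $M\ge1$ malicious agents. The following assumptions hold throughout.

**Assumption 1** (Priors and attacks). The priors $\theta_j$, $j\in\mathcal V$, are uncorrelated and have zero mean. Regular priors have unit variance. Each malicious agent $m$ constantly broadcasts its corrupted prior $\theta_m$, which has variance $\sigma^2\doteq1+d$ with $d\ge0$.

**Assumption 2** (Communication weights). The matrix $W$ is row-stochastic and irreducible, with zero diagonal.

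The model of [1] is the case of symmetric $W$. Given a *profile* $\lambda\in[0,1]^{\mathcal R}$, the states evolve as
$$x_i(t+1)=\lambda_i\theta_i+(1-\lambda_i)\sum_jW_{ij}x_j(t),$$
where we set $\lambda_m=1$ for $m\in\mathcal M$. Let $\Lambda\doteq\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. Every agent has a path to $\mathcal M$, so $(I-\Lambda)W$ is Schur stable for every profile. The steady state is continuous in $\lambda$ and equals
$$x=L\theta,\qquad L\doteq G\Lambda,\qquad G\doteq\big(I-(I-\Lambda)W\big)^{-1}.\tag{1}$$

We use the standard random-walk reading of (1). A walk located at $j$ stops with probability $\lambda_j$, and otherwise moves according to $W$. For the walk started at $i$, $G_{ij}$ is the expected number of visits to $j$, and $L_{ij}$ is the probability of stopping at $j$. Let $h_{ij}$ be the probability of ever visiting $j$, with $h_{jj}=1$. We call $a_j\doteq L_{jj}=\lambda_jG_{jj}\ge\lambda_j$ the *self-weight* of $j$. The Markov property at the first visit to $j$ gives
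$$G_{ij}=h_{ij}G_{jj},\qquad L_{ij}=h_{ij}a_j,\qquad h_{ij}G_{jk}\le G_{ik}.\tag{2}$$
Call *mixture* a convex combination of priors. The same argument gives
$$x_i=h_{ij}x_j+(1-h_{ij})y_{ij},\tag{3}$$
where $y_{ij}$ is a mixture that does not involve $\theta_j$.

For random variables, write $\langle u,v\rangle\doteq\mathbb E[uv]$ and $\|u\|^2\doteq\mathbb E[u^2]$. Any two mixtures have nonnegative inner product. Let $\bar\theta$ be the average of the regular priors, and let $\mu(z)$ be the total weight that a mixture $z$ puts on $\mathcal M$. Then $\langle z,\bar\theta\rangle=(1-\mu(z))/R$. The error of agent $i\in\mathcal R$ is
$$e_i\doteq\|x_i-\bar\theta\|^2=\|x_i\|^2+\frac{2\mu(x_i)-1}{R}.\tag{4}$$
The consensus error of [1] is $e\doteq\sum_{i\in\mathcal R}e_i$. By (4),
$$\Big|\,e-\sum_{i\in\mathcal R}\|x_i\|^2\Big|\le1.\tag{5}$$

An *equilibrium* is a profile in which each $\lambda_i$ minimizes $e_i$ given the other entries. We compare equilibria with two benchmarks,
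$$e_{\rm opt}\doteq\min_{\lambda\in[0,1]^{\mathcal R}}e(\lambda),\qquad e_{\rm com}\doteq\min_{\ell\in[0,1]}e(\ell\mathbf 1).$$
The second is the optimum studied in [1]. The price of anarchy is the largest value of $(1+e(\lambda))/(1+e_{\rm opt})$ over equilibria $\lambda$. The added unit amounts to $1/R$ per agent, which is the variance of the target $\bar\theta$.

*Remark 1* (Scope of the game). Agents cannot change $W$ or disconnect a neighbor. Their errors are evaluated against the actual set $\mathcal M$, as are both benchmarks.

## III. Selfish Choice of Competition

### A. Best Responses and Mandated Competition

We start from the problem of a single agent. The next lemma adapts the best-response analysis of [5] to malicious agents, and (7) is the counterpart of [5, Result 4]. For $i,j\in\mathcal R$, define
$$D_{ij}\doteq\langle x_i-\bar\theta,\;x_j-\theta_j\rangle .$$

**Lemma 1.** *Each $j\in\mathcal R$ has a unique best response $b_j\in(0,1)$, which is continuous in the other entries of the profile. The error $e_j$ is strictly decreasing in $\lambda_j$ on $[0,b_j]$ and strictly increasing on $[b_j,1]$. If $\lambda_j=b_j$, then*
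$$a_j=\|x_j\|^2+\frac{\mu(x_j)}R=e_j+\frac{1-\mu(x_j)}R,\tag{6}$$
$$D_{ij}\ge0\qquad\forall\, i\in\mathcal R.\tag{7}$$

*Proof.* Let $\rho$ be the probability that a walk that moves out of $j$ returns to $j$. We have $\rho<1$, because with positive probability the walk follows a shortest path to $\mathcal M$ until it stops. Let $z$ be the mixture given by its stopping distribution conditioned on not returning.

Neither $\rho$ nor $z$ depends on $\lambda_j$. Both are continuous in the other entries, since $(Wx)_j=\rho\theta_j+(1-\rho)z$ when $\lambda_j=1$. Moreover,
$$x_j=a_j\theta_j+(1-a_j)z,\qquad a_j=\frac{\lambda_j}{1-(1-\lambda_j)\rho},$$
and $\lambda_j\mapsto a_j$ is an increasing bijection of $[0,1]$. Since $z$ does not involve $\theta_j$,
$$\frac12\frac{de_j}{da_j}=\langle x_j-\bar\theta,\theta_j-z\rangle=a_j-(1-a_j)\|z\|^2-\frac{\mu(z)}R .$$
This affine function of $a_j$ is negative at $0$ and positive at $1$, which proves the claims on $b_j$.

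At its root, $D_{jj}=0$, because $x_j-\theta_j=-(1-a_j)(\theta_j-z)$. Expanding $D_{jj}=\|x_j\|^2-a_j+\mu(x_j)/R$ and using (4) gives (6). Finally, (3) and $D_{jj}=0$ yield
$$D_{ij}=(1-h_{ij})\Big(\langle y_{ij},x_j\rangle+\frac{\mu(x_j)}R\Big)\ge0.\qquad\blacksquare$$

We now compare two profiles $\lambda$ and $\lambda'$, marking with a prime all quantities that refer to the latter. Subtracting the two steady-state equations gives
$$x'-x=G'(\Lambda'-\Lambda)(\theta-Wx).$$
We also have $\theta_j-x_j=(1-\lambda_j)(\theta-Wx)_j$. Hence, if $\lambda_j<1$ wherever the profiles differ, the Cauchy-Schwarz inequality gives
$$e_i-\sqrt{e_ie_i'}\le\langle x_i-\bar\theta,\,x_i-x_i'\rangle=\sum_{j:\,\lambda'_j\ne\lambda_j}G'_{ij}\,\frac{\lambda_j'-\lambda_j}{1-\lambda_j}\,D_{ij}.\tag{8}$$
A first consequence is that a designer never needs to prevent agents from competing more than prescribed.

**Proposition 1** (Mandated minimum competition). *Fix any profile $\underline\lambda$ and restrict each $j\in\mathcal R$ to $\lambda_j\in[\underline\lambda_j,1]$. The restricted game has an equilibrium, and every such equilibrium $\lambda$ satisfies $e_i(\lambda)\le e_i(\underline\lambda)$ for all $i\in\mathcal R$.*

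*Proof.* The restricted best response is $\max\{\underline\lambda_j,b_j\}$. It is continuous, so Brouwer's theorem gives an equilibrium. At an equilibrium, $\lambda_j\ne\underline\lambda_j$ implies $\underline\lambda_j<\lambda_j=b_j<1$. By (7), the sum in (8) with $\lambda'=\underline\lambda$ is nonpositive. ∎

If $\underline\lambda$ is optimal, all restricted equilibria are therefore optimal. The case $\underline\lambda=0$ shows that the unrestricted game has equilibria, and that they leave no regular agent worse off than the consensus protocol does.

### B. Equilibria *vs.* Arbitrary Profiles

The harder comparison is with profiles in which some agents compete more than at equilibrium. The next lemma is our main tool.

**Lemma 2.** *Let $\lambda$ be an equilibrium and $\lambda'$ any profile. For every $i\in\mathcal R$,*
$$\sqrt{e_i}\le\sqrt{e_i'}+\frac1{\sqrt R}+4\sum_{j\in\mathcal R}L'_{ij}\sqrt{a_j'}.\tag{9}$$

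In words, a designer can greatly improve on the equilibrium error of an agent only by making it rely on agents whose self-weights are at least comparable to that error.

*Proof.* Let $\mathcal P\doteq\{j\in\mathcal R:\lambda_j'>\lambda_j\}$. For $i\in\mathcal R$ and $j\in\mathcal P$, define
$$\Pi_{ij}\doteq G'_{ij}\frac{\lambda_j'-\lambda_j}{1-\lambda_j},\qquad Y_i\doteq\sum_{j\in\mathcal P}\Pi_{ij}\sqrt{a_j}.$$
The fraction is at most $\lambda'_j$. Together with (2), this gives
$$0\le\Pi_{ij}\le L'_{ij},\qquad\sum_{j\in\mathcal P}\Pi_{ij}\le1,\qquad h'_{ij}\Pi_{jk}\le\Pi_{ik}.\tag{10}$$

*Step 1: reduction to $Y_i$.* We have $\langle x_i-\bar\theta,\theta_j-\bar\theta\rangle=L_{ij}-\langle x_i,\bar\theta\rangle\ge-1/R$, and $e_j\le a_j$ by (6). Hence
$$D_{ij}\le\langle x_i-\bar\theta,x_j-\bar\theta\rangle+\frac1R\le\sqrt{e_ia_j}+\frac1R .$$
By (7), the terms of (8) with $j\notin\mathcal P$ are nonpositive. Therefore $e_i\le\sqrt{e_i}\,(\sqrt{e_i'}+Y_i)+1/R$, which implies
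$$\sqrt{e_i}\le\sqrt{e_i'}+Y_i+\frac1{\sqrt R}.\tag{11}$$

It remains to replace $a_j$ by $a_j'$ in $Y_i$. This is not immediate, because an agent may compete more and yet have a smaller self-weight when other agents compete more too. We isolate the set
$$\mathcal B\doteq\{j\in\mathcal P:a_j'<a_j/4\}.$$

*Step 2: walks from $\mathcal B$ tend to return.* From (1), $G=G'+G'(\Lambda'-\Lambda)WG$, and
$$0\le(1-\lambda_k)(WG)_{kj}\le G_{kj}=h_{kj}G_{jj}.$$
Taking the entry $(j,j)$ and dropping nonpositive terms,
$$1\le\frac{G'_{jj}}{G_{jj}}+\sum_{k\in\mathcal P}\Pi_{jk}h_{kj}.$$
For $j\in\mathcal B$, the first term equals $a_j'\lambda_j/(a_j\lambda_j')\le1/4$. The Cauchy-Schwarz inequality and (10) then give
$$\sum_{k\in\mathcal P}\Pi_{jk}h_{kj}^2\ge\frac9{16}\qquad\forall\, j\in\mathcal B.\tag{12}$$

*Step 3: comparison of self-weights.* For $j,k\in\mathcal R$, (3) implies $\|x_k\|^2\ge h_{kj}^2\|x_j\|^2$ and $\mu(x_k)\ge h_{kj}^2\,\mu(x_j)$. Both agents play best responses, so (6) yields
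$$h_{kj}\sqrt{a_j}\le\sqrt{a_k}.\tag{13}$$

*Step 4: absorbing the contribution of $\mathcal B$.* For $j\in\mathcal B$ we have $\Pi_{ij}\le h'_{ij}a_j'\le h'_{ij}a_j/4$. Using (12), and then (10), (13) and (2),
$$\Pi_{ij}\sqrt{a_j}\le\frac49\sum_{k\in\mathcal P}\big(h'_{ij}\Pi_{jk}\big)\big(h_{kj}\sqrt{a_j}\big)\big(h_{kj}a_j\big)\le\frac49\sum_{k\in\mathcal P}\Pi_{ik}\sqrt{a_k}\,L_{kj}.$$
Since $L$ is row-stochastic, the terms of $Y_i$ with $j\in\mathcal B$ sum to at most $\frac49Y_i$. For $j\in\mathcal P\setminus\mathcal B$ we have $\Pi_{ij}\sqrt{a_j}\le2L'_{ij}\sqrt{a_j'}$. Hence
$$Y_i\le\frac{18}5\sum_{j\in\mathcal R}L'_{ij}\sqrt{a_j'},$$
and (9) follows from (11). ∎

Applying Jensen's inequality to the sum in (9), and Minkowski's inequality over $i$, gives a bound on the total error.

**Corollary 1.** *For every equilibrium $\lambda$ and every profile $\lambda'$,*
$$\sqrt{e(\lambda)}\le\sqrt{e(\lambda')}+1+4\sqrt{T'},\qquad T'\doteq\sum_{i,j\in\mathcal R}L'_{ij}a_j'.\tag{14}$$

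### C. Equilibria *vs.* Optimal Competition

**Proposition 2** (Square-root law). *Every equilibrium satisfies*
$$e(\lambda)\le27\sqrt R\,(1+e_{\rm opt}).$$
*Conversely, for every even $n\ge4$ there is a symmetric $W$, with $M=1$ and $R=n^2+n$, such that $1+e_{\rm opt}\le2\sqrt R$ and every equilibrium satisfies $e(\lambda)\ge2^{-14}\sigma^{-6}R$.*

*Proof.* Let $\lambda'$ be optimal and set $F\doteq\sum_{i,j\in\mathcal R}(L'_{ij})^2$. By (5), $F\le1+e_{\rm opt}$. Also $\sum_{j\in\mathcal R}(a_j')^2\le F$, so the Cauchy-Schwarz inequality gives $T'\le\sqrt F\sqrt{RF}$. By (14) and $R\ge2$,
$$\sqrt{e(\lambda)}\le\big(\sqrt2+4R^{1/4}\big)\sqrt{1+e_{\rm opt}}\le\big(2^{1/4}+4\big)R^{1/4}\sqrt{1+e_{\rm opt}},$$
and $(2^{1/4}+4)^2<27$. The converse is proved in the Appendix. ∎

Thus, for fixed $d$, the worst-case price of anarchy has order $\sqrt R$. On the networks of the Appendix, the optimal error per agent vanishes as $R$ grows, while that of even the best equilibrium stays bounded away from zero.

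### D. Equilibria *vs.* Common Competition

On doubly stochastic networks, a common competition cannot produce such a separation. To see this, we apply (14) to a deliberately weakened version of the best common competition.

**Proposition 3** (Cube-root law). *If $W$ is doubly stochastic, every equilibrium satisfies*
$$e(\lambda)\le66\,R^{1/3}(1+e_{\rm com})^{2/3}.$$

*Proof.* Let $E\doteq1+e_{\rm com}$ and $Z\doteq R^{1/3}E^{2/3}$. If $E\ge R$, then (6) gives $e(\lambda)\le R\le Z$. Assume $E<R$. The optimal common value $\ell$ is then smaller than one, because $e(\mathbf 1)=R-1$.

Set $s\doteq\ell/(1-\ell)$ and $K\doteq I-W_{\mathcal{RR}}$. For the profile $\ell\mathbf 1$, the blocks $L_{\mathcal{RR}}$ and $L_{\mathcal{RM}}$ are
$$A\doteq s(sI+K)^{-1},\qquad B\doteq(sI+K)^{-1}W_{\mathcal{RM}}.$$
By (5), $\|A\|_F^2+\sigma^2\|B\|_F^2\le E$. The matrix $A=\ell\sum_{k\ge0}(1-\ell)^kW_{\mathcal{RR}}^k$ is nonnegative with row and column sums at most one, so $\|A\|_2\le1$.

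Let $\alpha\doteq(E/R)^{1/6}\in(0,1)$, so that
$$1\le E\le Z=E/\alpha^2=\alpha\sqrt{RE}.$$
Let $\lambda'$ be the common profile obtained by replacing $s$ with $\alpha s$. Since $\alpha sI+K=(sI+K)(I-(1-\alpha)A)$, its blocks are
$$A'=\alpha HA,\qquad B'=HB,\qquad H\doteq\big(I-(1-\alpha)A\big)^{-1},$$
and $\|H\|_2\le1/\alpha$. Hence $\|A'\|_F\le\|A\|_F$ and $\|B'\|_F\le\|B\|_F/\alpha$. By (5),
$$e(\lambda')\le1+E/\alpha^2\le2Z.$$

The column sums of $A'$ are also at most one, so $T'\le\operatorname{tr}A'$. From $A'=\alpha A+(1-\alpha)AA'$,
$$T'\le\alpha\sqrt R\,\|A\|_F+\|A\|_F\|A'\|_F\le\alpha\sqrt{RE}+E\le2Z.$$
Now (14) gives $e(\lambda)\le(1+5\sqrt2)^2Z<66Z$. ∎

In words, if some common competition achieves error at most $\varepsilon$ per agent, with $\varepsilon\ge1/R$, then selfish agents achieve $O(\varepsilon^{2/3})$.

*Remark 2* (Colluding attackers). Proposition 1 and the upper bounds of Propositions 2 and 3 remain valid if the malicious priors are nonnegatively correlated with each other. Indeed, mixtures still have nonnegative inner products. The only change is that $\sigma B$ becomes $B\Sigma^{1/2}$ in the last proof, where $\Sigma$ is the covariance of the malicious priors.

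## IV. Well-Connected Networks

We now show that the cube-root law is attained on every large symmetric network with a fixed spectral gap and one attacker of fixed intensity.

**Proposition 4** (Equilibrium error on expanders). *Let $W$ be symmetric with second largest eigenvalue at most $1-\gamma$, where $\gamma\in(0,1]$. For any placement of the malicious agents,*
$$e_{\rm com}\le e\big(N^{-1/2}\mathbf 1\big)\le5\sigma^2\gamma^{-2}M.\tag{15}$$
*Moreover, for an absolute constant $C$, every equilibrium satisfies*
$$\Big(\frac{\gamma^2MN}{16}\Big)^{1/3}-M-1\le e(\lambda)\le C\sigma^2\gamma^{-2}\big((MN)^{1/3}+M\big).\tag{16}$$

*Proof.* *Upper bounds.* For a common profile $\lambda'=\ell\mathbf 1$ with $\ell>0$, we have entrywise
$$0\le G'\le G^\circ\doteq\big(I-(1-\ell)W\big)^{-1}.$$
The symmetric matrix $G^\circ$ has eigenvalue $1/\ell$ on $\mathbf 1$, and its other eigenvalues lie in $(0,1/\gamma]$. Thus its diagonal entries are at most $1/(N\ell)+1/\gamma$, and its columns have squared norm at most $1/(N\ell^2)+1/\gamma^2$. Using (5), and $T'\le\sum_{j\in\mathcal R}a_j'$ as in Proposition 3,
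$$e(\lambda')\le1+\big(N\ell^2+\sigma^2M\big)\Big(\frac1{N\ell^2}+\frac1{\gamma^2}\Big),\qquad T'\le1+\frac{N\ell}\gamma .$$
The choice $\ell=N^{-1/2}$ gives (15). The choice $\ell=(M/N^2)^{1/3}$ gives
$$N\ell^2\le N\ell=\frac M{N\ell^2}=(MN)^{1/3},$$
and the upper bound in (16) follows from (14).

*Lower bound.* Let $\lambda$ be an equilibrium and set $S\doteq M+\sum_{j\in\mathcal R}a_j$. By (6) and $\lambda_j\le a_j$,
$$e\le S\le e+M+1,\qquad\sum_{j\in\mathcal V}\lambda_j\le S.\tag{17}$$
Define $g^\top\doteq\mathbf 1^\top G(I-\Lambda)$. This vector vanishes on $\mathcal M$. Its average $\bar g$ is the expected number of moves of a walk started uniformly in $\mathcal V$. From (1),
$$g^\top(I-W)=\mathbf 1^\top-\mathbf 1^\top L=\sum_{i\in\mathcal R}\Big(\frac1R\mathbf 1_{\mathcal R}^\top-L_{i\cdot}\Big),$$
where $\mathbf 1_{\mathcal R}$ is the indicator of $\mathcal R$. Since $\sigma^2\ge1$, the $i$th summand has Euclidean norm at most $\sqrt{e_i}$. The spectral gap then gives
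$$\gamma\sqrt M\,\bar g\le\gamma\|g-\bar g\mathbf 1\|_2\le\sqrt{Re}\le\sqrt{NS}.\tag{18}$$

As $W$ is doubly stochastic, the walk is at a given agent after $k$ moves with probability at most $1/N$. By (17), it stops after exactly $k$ moves with probability at most $S/N$. Therefore
$$\bar g\ge\sum_{k\ge1}\max\Big\{0,\,1-\frac{kS}N\Big\}\ge\frac N{2S}-1.$$
Combining this with (18) and $\gamma\sqrt M\le\sqrt{NS}$, we obtain $\gamma\sqrt M\,N/(2S)\le2\sqrt{NS}$. Hence $S^3\ge\gamma^2MN/16$, and (17) concludes the proof. ∎

**Corollary 2.** *In the setting of Proposition 4, fix $\gamma$ and $d$ and let $M=o(\sqrt N)$. Then every equilibrium has error $\Theta((MN)^{1/3})$, whereas $e_{\rm com}=O(M)$. In particular, the case $M=1$ shows that the exponent of $R$ in Proposition 3 is optimal.*

The experiments of [1] use 3-regular graphs with uniform weights. For any $\epsilon>0$, a random 3-regular graph has second adjacency eigenvalue at most $2\sqrt2+\epsilon$ with probability tending to one [12]. Corollary 2 therefore covers almost all large graphs of this kind, with $\gamma=1/20$.

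*Remark 3* (A mandate that needs no knowledge of the attack). By Proposition 1 and (15), requiring $\lambda_j\ge N^{-1/2}$ keeps the error of every restricted equilibrium at most $5\sigma^2\gamma^{-2}M$ on these networks. The designer only needs to know $N$.

## V. Comparison with Existing Literature

The papers [1], [2] optimize a common competition and leave agent-dependent values to future work. Propositions 2 and 3 together show that such values can matter greatly. On the networks of the Appendix, with $d$ fixed, $e_{\rm opt}=O(\sqrt R)$ while $e_{\rm com}=\Omega(R)$.

Banerjee and Compte [5] introduced the strategic choice of FJ weights, with transmission noise in place of malicious agents. The insight that equilibrium agents anchor too little is theirs. They also find equilibrium weights that scale as the cube root of a vanishing noise variance on a fixed network, and they note that they lack a full characterization of efficient weights. Lemma 2 makes such a characterization unnecessary for bounding the loss. It yields bounds that are uniform over networks and attacks, with matching examples.

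The underlying information externality is classical in social learning. Vives [8] found a cube-root learning rate caused by it, and Dasaratha, Golub, and Hak [7] study it on networks with a changing state. Our Appendix follows the three-layer pattern of an example in [7], modified to have symmetric weights and a large last layer.

Two related games behave very differently. Como, Fagnani, and Proskurnikov [6] let agents choose self-confidence in the French-DeGroot model without attackers, and find that strict equilibria are optimal. Bindel, Kleinberg, and Oren [10] fix the FJ weights and let agents choose opinions, obtaining a price of anarchy of at most $9/8$ on undirected graphs.

Finally, comparing an equilibrium with an arbitrary profile is in the spirit of smoothness arguments [11]. However, Lemma 2 relies on first-order conditions, and we claim it only for pure equilibria.

## VI. Conclusion and Future Research

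We have determined the worst-case order of the resilience lost when agents facing fixed, constant attacks choose their own competition. It is $\sqrt R$ against the best profile and, on doubly stochastic networks, $R^{1/3}$ against the best common value. Enforcing the designer's choice as a minimum recovers the designer's performance.

Several questions remain open. We have not shown that the equilibrium is unique, although our bounds hold for all equilibria. The square-root example uses very uneven weights, and for undirected regular graphs with uniform weights we only know that the worst exponent lies between $1/3$ and $1/2$. It would also be interesting to study agents who average their error over an unknown location of the attack.

## Appendix: A Network Attaining the Square-Root Law

Take one malicious agent $m$, $n$ *relays*, and $n^2$ *followers*. Split the relays into pairs, and likewise the followers. The nonzero symmetric weights are:

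- $1/n$ between $m$ and each relay;
- $1/n^3$ between each relay and each follower;
- $1-2/n$ within each pair of relays;
- $1-1/n^2$ within each pair of followers.

Every row sums to one, and Assumption 2 holds.

**Optimum.** Set $\lambda_j=1$ on relays and $\lambda_j=0$ on followers. Each follower then converges to the average of the $n$ relay priors. By (4), the total error is $n+n^2/n-1$. Hence $1+e_{\rm opt}\le2n\le2\sqrt R$.

**Equilibria.** Fix an equilibrium. In each pair, choose as *leader* one member with the largest self-weight. Let $i$ be a leader, let $j$ be its partner, and set $p\doteq1-L_{ii}-L_{ij}$.

All regular agents have competition below one, so $p\ge\mu(x_i)>0$. Also $L_{ij}\le a_j\le a_i$. By (6),
$$a_i\le L_{ii}^2+L_{ij}^2+\sigma^2p^2+\frac pR\le a_i(1-p)+\sigma^2p^2+\frac pR,$$
so $a_i\le\sigma^2p+1/R$. Since $1-p\le2a_i$ and $R\ge20$,
$$p\ge\frac{1-2/R}{1+2\sigma^2}\ge p_0\doteq\frac1{4\sigma^2}.$$
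Thus a walk started at any leader leaves its pair with probability at least $p_0$.

A walk leaving a pair of relays moves to $m$ with probability $1/2$. A walk leaving a pair of followers moves to a uniformly distributed relay, which is a leader with probability $1/2$. By the Markov property, each leader $f$ of a pair of followers has $L_{fm}\ge p_0^2/4$, and so
$$e_f\ge\sigma^2L_{fm}^2\ge2^{-12}\sigma^{-6}.$$
There are $n^2/2\ge R/4$ such agents, which gives $e(\lambda)\ge2^{-14}\sigma^{-6}R$. ∎
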